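# A Short Proof of NP-Hardness for Optimal Join Trees over Sensor Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cost of a sliding window multi-join query depends on the join tree that evaluates it. Gomes and Choi showed that, in their cost model, finding the cheapest tree is NP-hard even when every join is a cross product and the streams have a single common attribute. Their proof uses a recursive transformation from 3PARTITION, two inductions and a case analysis. We give a short proof of the same theorem, with window sizes and arrival rates written in binary. We add two fast streams to an instance of SUBSET PRODUCT and complete a square in the deletion cost of the root. The shapes of the root's two subtrees play no role. One further stream handles the convention in which the root is not charged.

**Index Terms**—stream query, join tree, sliding windows, cross product, NP-hardness, subset product

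## I. INTRODUCTION

A system that correlates readings from many sensors usually keeps a window of recent tuples from each stream and combines the windows through a binary tree of joins. Every arrival and every expiration causes work at the join nodes above it, so the choice of tree determines the load the system can sustain. Gomes and Choi [2] formalized this choice as the Optimal Stream Join Tree (OptSJT) problem. Their main theorem [2, Theorem 3.2] states that OptSJT is NP-hard even if all join ratios are one and the streams have only one common attribute. This paper gives a simpler proof. The only outside fact it uses is the NP-hardness of SUBSET PRODUCT.

### A. Background and Motivation

The cost of a tree is a sum over all of its join nodes, so a hardness proof might seem to require control of the whole tree. We arrange instead that only the split at the root matters. An example shows the idea.

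**Example 1** We want to know whether some of the numbers 2, 3, 5 have product 6. Make each number the window size of a slow stream. Add two fast streams $X$ and $Y$ with very large windows and with arrival rates in the ratio $30:36$, where $30=2\cdot3\cdot5$ and $36=6^2$. All joins are cross products.

The large windows make it expensive for $X$ and $Y$ to meet below the root, so suppose they lie on opposite sides. Let $u$ and $v$ be the products of the small windows on the side of $X$ and on the side of $Y$. An arrival at $X$ sends $u$ tuples to the root, and an arrival at $Y$ sends $v$. This traffic is proportional to $30u+36v$:

| $u$ | 1 | 2 | 3 | 5 | **6** | 10 | 15 | 30 |
|---|---|---|---|---|---|---|---|---|
| $30u+36v$ | 1110 | 600 | 450 | 366 | **360** | 408 | 522 | 936 |

Since $uv=30$, the entries equal $360+v(u-6)^2$. The value 360 is therefore reached exactly when the numbers on the side of $X$ have the required product.

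### B. Previous work

The only earlier proof of the theorem that we know of is the one in [2]. It starts from a 3PARTITION instance with $3m$ elements, where $m=2^k$, and adds $k$ levels of auxiliary streams. One induction bounds the cost of a recursively defined tree. A case analysis and a second induction then exclude its competitors. The largest windows have more than $(m+1)^{k-1}$ binary digits, so that transformation is polynomial only if such numbers are stored succinctly, for instance by their exponents. Ours is polynomial in ordinary binary notation.

We take two ideas from [2]. The first is a pair of large, fast streams that must lie on opposite sides of a join, a device used there at every level. The second is that a sufficiently fast stream must be joined last [2, Lemma 3.3]. We prove what we need of both directly.

For static relations, Scheufele and Moerkotte [6] proved that minimizing the total size of the intermediate results of a cross product is NP-hard. Ottavy et al. [5] recently gave approximation schemes for that problem and showed that it stays hard when all sizes are powers of one base. Lam, Sadayappan and Wenger [4] and Xu et al. [7, Theorem 7] proved hardness for related problems of ordering array and tensor products. The idea of making an optimal tree split a set of integers into parts with prescribed products comes from this line of work, although its cost functions differ from that of OptSJT. Padding an instance with two large items that must be separated goes back to Karp's reduction to PARTITION [3].

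Our contribution is the observation that a single pair of fast streams suffices. Their unequal rates encode the target, and the deletion cost of the root then decides the instance without any analysis of optimal subtrees.

## II. COST FUNCTION AND PROBLEM STATEMENT

We use the model of [2] with nested loop joins, which is also the setting of the hardness proof there. Each stream $i$ has a window size $w(i)$ and an arrival rate $a(i)$. In our instances these are positive integers written in binary. A *join tree* is a rooted binary tree, of any shape, whose leaves are the streams. The output rate of a leaf is $out(i)=a(i)$.

Let $s$ be a join node with children $l$ and $r$, join ratio $j(s)$ and comparison cost $t(s)$. Its insertion cost, window size, deletion cost and output rate are

$$ic(s)=\big(out(l)\,w(r)+out(r)\,w(l)\big)\,t(s), \tag{1}$$

$$w(s)=w(l)\,w(r)\,j(s), \tag{2}$$

$$dc(s)=\big(out(l)+out(r)\big)\,w(s)\,t(s), \tag{3}$$

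$$out(s)=\big(out(l)\,w(r)+out(r)\,w(l)\big)\,j(s). \tag{4}$$

Two totals appear in [2], and we treat both. $SCost(T)$ is the sum of $ic(s)+dc(s)$ over all join nodes of $T$. $QCost(T)$ is the same sum with the root omitted.

**Optimal Stream Join Tree (OptSJT) Problem:** Given the streams and their parameters, find a join tree of minimum total cost.

## III. NP-HARDNESS RESULT

From now on all streams have one common attribute, and $j(s)=t(s)=1$ at every join node. Window sizes and output rates then depend only on the set of leaves below a node.

**Lemma 3.1:** If $S$ is the set of leaves of the subtree rooted at $s$, then

$$w(s)=\prod_{i\in S}w(i),\qquad out(s)=w(s)\sum_{i\in S}\frac{a(i)}{w(i)}.$$

*Proof:* Both formulas hold at a leaf. At a join node, (2) says that the window sizes multiply, and dividing (4) by (2) shows that the ratios $out/w$ add. ∎

In particular, the insertion cost of the root, which equals its output rate, is the same in every tree. Charging the root for insertions but not for deletions therefore gives the same optimal trees as $QCost$.

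### A. Transformation from Subset Product to OptSJT

**Definition 3.1 (SUBSET PRODUCT Problem):** Given positive integers $p_1,\dots,p_n$ and $B$ in binary, is there a set $I\subseteq\{1,\dots,n\}$ with $\prod_{i\in I}p_i=B$?

This problem is NP-complete [1, problem SP14, credited to Yao]. Its hardness is immediate from that of EXACT COVER [3]. Label the $q$ elements of the ground set with the first $q$ primes, replace each set by the product of its labels, and let $B$ be the product of all the labels. By unique factorization, the subfamilies with product $B$ are the exact covers.

Given an instance of SUBSET PRODUCT, put

$$W=\prod_{i=1}^n p_i,\qquad C=n+W+B^2,\qquad M=4(n+1)CW^2,$$

and note that $M\ge 2BW+1$. Create the following $n+2$ streams.

| Stream | Window size | Arrival rate |
|---|---|---|
| $R_i$, $1\le i\le n$ | $p_i$ | $1$ |
| $X$ | $M$ | $WM^2$ |
| $Y$ | $M$ | $B^2M^2$ |

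The cost threshold is

$$K=(2BW+1)\,WM^4.$$

Each of these numbers has binary length linear in the length of the input and can be computed in polynomial time.

**Theorem 3.1:** A join tree $T$ for these streams has $SCost(T)<K$ if and only if $X$ and $Y$ lie on opposite sides of the root and the numbers $p_i$ on the side of $X$ have product $B$.

*Proof:* Let $F$ be the sum of the output rates of the two children of the root. The root has window size $WM^2$, so

$$dc(\text{root})=WM^2F. \tag{5}$$

We first compute $F$ when $X$ and $Y$ lie on opposite sides. Let $u$ and $v$ be the products of the $p_i$ on the side of $X$ and on the side of $Y$, so that $uv=W$. (An empty product is 1.) By Lemma 3.1, $X$ contributes $WM^2u$ to $F$, $Y$ contributes $B^2M^2v$, and each $R_i$ contributes at most $WM$. Since $Wu+B^2v=2BW+v(u-B)^2$, we obtain

$$F=\big(2BW+v(u-B)^2\big)M^2+\delta,\qquad 0\le\delta\le nWM. \tag{6}$$

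*Only if.* Suppose $SCost(T)<K$. Then (5) gives $F<(2BW+1)M^2$. If $X$ and $Y$ were on the same side, Lemma 3.1 would give

$$F\ge a(X)\,w(Y)\ge M^3\ge(2BW+1)M^2.$$

So they are on opposite sides, and (6) gives $v(u-B)^2<1$. As $u$, $v$ and $B$ are positive integers, $u=B$.

*If.* Suppose $X$ and $Y$ are on opposite sides and $u=B$. By (5), (6) and $n<2C$,

$$dc(\text{root})<2BW^2M^4+2CW^2M^3.$$

The subtree of a non-root node contains at most one of $X$ and $Y$, so its window size is at most $WM$. The ratios $a(i)/w(i)$ of all the streams add up to at most $n+WM+B^2M\le CM$. By Lemma 3.1, a non-root node therefore has output rate at most $CWM^2$.

The tree has $n+1$ join nodes, so $SCost(T)$ has $2n+1$ terms besides $dc(\text{root})$. By (1) and (3), each of them is at most $2\cdot CWM^2\cdot WM=2CW^2M^3$. Hence

$$SCost(T)<2BW^2M^4+(2n+2)\cdot 2CW^2M^3=2BW^2M^4+M^4\le K.\qquad ∎$$

The theorem of Gomes and Choi now follows.

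**Theorem 3.2:** With window sizes and arrival rates in binary, OptSJT is NP-hard under both $SCost$ and $QCost$. This holds even when every join ratio is one and the streams have a single common attribute.

*Proof:* For each $I\subseteq\{1,\dots,n\}$ there is a tree with $X$ and the streams $R_i$, $i\in I$, on one side of the root and all other streams on the other. By Theorem 3.1, the minimum $SCost$ is therefore below $K$ exactly when the SUBSET PRODUCT instance has a solution.

For $QCost$, add a stream $Z$ with window size 1 and arrival rate $K$. If the parent of $Z$ is not the root, its insertion cost is counted in $QCost$ and is at least $K$ by (1). Otherwise the tree has the form $T\bowtie Z$, where $T$ is a tree for the original $n+2$ streams, and $QCost(T\bowtie Z)=SCost(T)$. So the minimum $QCost$ of the enlarged instance is below $K$ exactly when the minimum $SCost$ of the original instance is. ∎

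## IV. FUTURE WORK AND CONCLUSION

We have proved the NP-hardness of OptSJT for cross products by examining only the split at the root. The proof also shows that little variation in the arrival rates is needed: all streams but two (three for $QCost$) have rate one.

Like the transformation in [2], ours uses numbers that are not polynomially bounded, so it does not establish NP-hardness in the strong sense. It would be interesting to know whether the cross product case remains hard when all window sizes and arrival rates are bounded by a polynomial in the number of streams.
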